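# Sharp Finite-Level Tail Bounds for Spatial Factor Copula Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the copula of a Gaussian process shifted by a common random factor. Existing results give its limiting tail dependence when the factor has a regular tail. We allow an arbitrary factor and determine how much the tail dependence of one pair of sites, at finite levels, reveals about the whole model. Suppose that the conditional exceedance probability of the pair stays within $\epsilon$ of a constant in $(0,1)$ while the level varies by a fixed power of $\epsilon$. Then the excesses of the factor are exponential up to an error of order $\{\log(1/\epsilon)\}^{-1/2}$, and we find the exact constant. The exceedances at any $n$ sites are much closer to their Hüsler–Reiss limit. We find the exact order of the worst total variation error, including its logarithmic term, with an exponent given explicitly by the correlation matrix. We also obtain the best possible bounds between two pairs of sites at a single level.

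**Some key words:** copula; Hüsler–Reiss distribution; Mercerian theorem; spatial extremes; tail dependence.

**Short title:** Finite-Level Bounds for Factor Copulas

## 1 Introduction

Models for spatial extremes are usually classified by limits of joint exceedance probabilities. Data, however, cover only a bounded range of levels, over which these probabilities are known approximately. It is therefore useful to know which conclusions of the limit theory remain valid over such a range, and with what accuracy.

Krupskii, Huser and Genton (2018) introduced the copula of the process
$$
W(\mathbf s)=Z(\mathbf s)+V_0,\qquad \mathbf s\in\mathbb R^d, \tag{1}
$$
where $Z$ is a standard Gaussian process and $V_0$ is an independent factor with distribution $F$ and survival function $\bar F$. Their Proposition 1 assumes that $\bar F(v)\sim Av^\beta\exp(-\theta v^\alpha)$. For two sites with Gaussian correlation $\rho$, the upper tail dependence coefficient is then $1$ if $\alpha<1$, $2\Phi[-\theta\{(1-\rho)/2\}^{1/2}]$ if $\alpha=1$, and $0$ if $\alpha>1$. For exponential factors, Krupskii, Joe, Lee and Genton (2018) obtained the limit of Hüsler and Reiss (1989) in every dimension. Proposition 1 of Engelke, Opitz and Wadsworth (2019), which rests on the lemma of Breiman (1965), gives the same coefficient whenever
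$$
\bar F(v+t)/\bar F(v)\to e^{-\theta t}\quad(v\to\infty)\quad\text{for all }t. \tag{2}
$$
See Dell'Oro, Gaetan and Opitz (2026) for a recent review and extensions. These results are limit statements, and they start from an assumption on the unobserved factor.

Arguments in the opposite direction are called Mercerian. They deduce regular variation from the convergence of a ratio of convolutions; see Jordan (1974), Drasin and Shea (1976) and Bingham and Inoue (2000), and Kevei and Mason (2015) for an application in probability. Jacobsen et al. (2009) studied the related converse of Breiman's lemma. The conclusions of these papers are qualitative. Quantitative results are known for Gaussian deconvolution, where rates are logarithmic in general (Fan, 1991) and polynomial when the target is itself a Gaussian mixture (Kim and Sen, 2026). In deconvolution, however, the marginal distribution is observed, whereas a copula discards it.

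We give a finite-level converse of the proposition of Krupskii, Huser and Genton (2018), uniformly over all distributions of $V_0$ and with optimal error terms. The only information used is the diagonal of one bivariate copula on a bounded range of levels. It determines the tail of the factor with logarithmic accuracy, and the joint tail at any set of sites with polynomial accuracy. We are not aware of earlier bounds of this kind for model (1).

Section 2.1 contains the two main results and some examples. Section 2.2 treats a single level, including coefficients near $0$ and $1$. Section 3 lists some open questions, and all proofs are collected in the Appendix.

## 2 The Common Factor Model at Finite Levels

### 2.1 Tail properties over a range of levels

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We write $x\asymp y$ if $x/y$ is bounded away from zero and infinity. Consider two sites, with $W_j=Z_j+V_0$ and $\rho=\mathrm{cor}(Z_1,Z_2)\in(-1,1)$. For $0<q<1$, define $z_q$ and $\lambda_U^q$ by
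$$
\mathrm{pr}(W_1>z_q)=q,\qquad \lambda_U^q=\mathrm{pr}(W_2>z_q\mid W_1>z_q).
$$
The quantity $\lambda_U^q$ depends only on the copula. Its limit as $q\to0$, if it exists, is the tail dependence coefficient $\lambda_U$. Lower tails are covered by changing the sign of $V_0$.

Fix $\lambda\in(0,1)$ and define $\theta>0$ by
$$
\lambda=2\Phi(-b\theta),\qquad a=\{(1+\rho)/2\}^{1/2},\qquad b=\{(1-\rho)/2\}^{1/2}. \tag{3}
$$
Passing from the factor to the copula is stable. If $\bar F(z_q)>0$, Breiman's argument gives
$$
|\lambda_U^q-\lambda|\le4\int\left|\frac{\bar F(z_q-w)}{\bar F(z_q)}-e^{\theta w}\right|\phi(w)\,\mathrm dw. \tag{4}
$$
For the reverse direction, let $\mathcal A_K(\epsilon)$ be the set of all pairs $(F,q)$, with $F$ any distribution on $\mathbb R$ and $0<q<\epsilon^K$, such that
$$
|\lambda_U^p-\lambda|\le\epsilon\qquad\text{for all }p\in[q\epsilon^{K},\,q\epsilon^{-K}]. \tag{5}
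$$
Nothing is assumed at other levels, so $\lambda_U$ need not exist and $V_0$ may be discrete or bounded.

**Proposition 1.** There is a constant $K_0=K_0(\rho,\theta)$ such that, for each $K\ge K_0$, as $\epsilon\to0$,
$$
\sup_{(F,q)\in\mathcal A_K(\epsilon)}\ \sup_{t\ge0}\left|\mathrm{pr}(V_0>z_q+t\mid V_0>z_q)-e^{-\theta t}\right|\ \sim\ \pi\theta\left\{\frac{1+\rho}{\log(1/\epsilon)}\right\}^{1/2}.
$$

*Example 1:* Let $V_0$ be geometric with span $\Delta$, so that $\mathrm{pr}(V_0=j\Delta)=(1-e^{-\theta\Delta})e^{-\theta j\Delta}$ for $j=0,1,\ldots$. We show in the Appendix that, as $\Delta\to0$,
$$
\limsup_{p\to0}|\lambda_U^p-\lambda|\asymp\Delta^2\exp\{-\pi^2(1+\rho)/\Delta^2\}. \tag{6}
$$
The copula diagonal is thus extremely close to that of an exponential factor, although the two excess distributions differ by about $\theta\Delta$. This family attains the constant in Proposition 1.

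*Remark 1.* If $\lambda_U=\lambda$, then for each $\epsilon$ condition (5) holds for all small $q$. The necessity of (2) is therefore a limiting case of Proposition 1.

We turn to the joint tail. Take any $n\ge2$ sites whose Gaussian correlation matrix $\Sigma$ is positive definite. They need not include the pair in (5), and we relabel them $1,\ldots,n$. Let $(U_1,\ldots,U_n)$ follow their copula, put $X_j=\log\{q/(1-U_j)\}$, and let $Q_q$ be the law of $(X_1,\ldots,X_n)$ given $X_1>0$. Its Hüsler–Reiss counterpart $Q_{\mathrm{HR}}$ (Engelke et al., 2015) is the law of the vector with components
$$
\mathcal E+\theta(Z_j-Z_1)-\theta^2(1-\Sigma_{1j}),\qquad j=1,\ldots,n,
$$
where $\mathcal E$ is standard exponential and independent of $\mathbf Z\sim N(\mathbf 0,\Sigma)$. We denote total variation distance by $d_{\mathrm{TV}}$.

**Proposition 2.** Let $K\ge K_0$, with $K_0$ as in Proposition 1, and put
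$$
\gamma=\frac{2}{(1+\rho)\,\mathbf 1^\top\Sigma^{-1}\mathbf 1}.
$$
Then, as $\epsilon\to0$,
$$
\sup_{(F,q)\in\mathcal A_K(\epsilon)}d_{\mathrm{TV}}(Q_q,Q_{\mathrm{HR}})\asymp
\begin{cases}\{\epsilon\log(1/\epsilon)\}^{\gamma},&\gamma\le1,\\ \epsilon,&\gamma>1.\end{cases}
$$

The exponent is a ratio of variances. The smallest variance of a linear combination of $Z_1,\ldots,Z_n$ with weights summing to one is $\sigma^2=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$, and $\gamma=\sigma^2/a^2$. Averaging over the sites removes Gaussian noise and exposes finer features of the factor.

*Example 2:* For a second pair of sites with correlation $\tilde\rho$, we get $\gamma=(1+\tilde\rho)/(1+\rho)$. Accuracy is thus preserved for more strongly correlated pairs and lost for more weakly correlated ones. If all correlations in $\Sigma$ equal $\rho\ge0$, then $\gamma=2\{1+(n-1)\rho\}/\{n(1+\rho)\}$, which is $2/n$ when $\rho=0$.

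*Remark 2.* The range in (5) has the shortest possible order on the logarithmic scale. Suppose that $K$ is replaced by $K(\epsilon)\to0$. Then, for $n=2$ and all but finitely many $\tilde\rho$, the supremum in Proposition 2 is $\epsilon^{o(1)}$.

### 2.2 Tail flexibility at a single level

At a single level, one coefficient no longer determines the others, and we can describe exactly how much freedom remains. Write $\lambda_U^q(\rho)$ to show the dependence on the correlation. Let $d_\rho(u)$ be the diagonal of the Gaussian copula, and let $r_\rho(u)=d_\rho(u)/u$, which increases from $0$ to $1$. For $-1<\tilde\rho<\rho<1$, define
$$
\Psi(x)=\begin{cases}r_{\tilde\rho}\{r_\rho^{-1}(x)\},&0\le x\le1-\pi^{-1}\arccos\rho,\\[2pt] 1-(1-x)\arccos\tilde\rho/\arccos\rho,&1-\pi^{-1}\arccos\rho\le x\le1.\end{cases}
$$

**Proposition 3.** For every $F$ and every $q\in(0,1)$,
$$
\Psi\{\lambda_U^q(\rho)\}\le\lambda_U^q(\tilde\rho)\le\lambda_U^q(\rho).
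$$
For each $q_0>0$, the pairs $\{\lambda_U^q(\rho),\lambda_U^q(\tilde\rho)\}$ obtained by varying $F$ and $q<q_0$ are dense in this region.

The region narrows to a point at $0$ and at $1$, the two values excluded in Section 2.1. Near perfect dependence, the ratio $\{1-\lambda_U^q(\tilde\rho)\}/\{1-\lambda_U^q(\rho)\}$ lies between $1$ and $\arccos\tilde\rho/\arccos\rho$. Near tail independence, the standard relation $r_\rho(u)=u^{(1-\rho)/(1+\rho)+o(1)}$ gives $\Psi(x)=x^{\beta+o(1)}$, with $\beta=(1-\tilde\rho)(1+\rho)/\{(1+\tilde\rho)(1-\rho)\}$.

## 3 Discussion

Within model (1), a nearly flat tail dependence curve for one pair of sites justifies a Hüsler–Reiss approximation at all sites. It says much less about the factor. This is consistent with the simulations of Krupskii, Huser and Genton (2018), in which misspecified factors still gave good fits.

Our constants are not all explicit, because Lemma 2 uses a compactness argument. Explicit constants would be needed to turn the bounds into confidence statements. We also leave open how the constants in Proposition 2 depend on $n$, and what happens with several factors.

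## Appendix

### Auxiliary results

Constants $c,C$, and those implied by $O$, may depend on $\rho$ and $\theta$, and on $\sigma$ or $\Sigma$ where these appear. They never depend on $F$, $q$ or $\epsilon$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and write $\hat g(s)=\int e^{sx}g(x)\,\mathrm dx$.

The pair in (5) has Gaussian components $aY_1\pm bY_2$, with $Y_1,Y_2$ independent standard normal. Their minimum, $aY_1-b|Y_2|$, has a density $k\le2\phi$ with $\hat k(s)=2e^{s^2/2}\Phi(-bs)$. Put
$$
k_0=k-\lambda\phi,\qquad D(s)=2\Phi(-bs)-\lambda,\qquad G=\bar F*\phi,\qquad \Lambda=(\bar F*k)/G,\qquad h=-G'/G.
$$
Then $G$ is the marginal survival function, $\Lambda(z_q)=\lambda_U^q$, and
$$
\bar F*k_0=(\Lambda-\lambda)G,\qquad \hat k_0(s)=e^{s^2/2}D(s),\qquad |k_0|\le2\phi,\qquad \bar F\le2G.
$$
Since $\hat k_0(\theta)=0$, these relations give (4).

We use two standard facts. First, by Abramowitz and Stegun (1964, formula 7.1.23), uniformly in vertical strips as $|\mathrm{Im}\,s|\to\infty$,
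$$
e^{b^2s^2/2}D(s)=(2/\pi)^{1/2}(bs)^{-1}\{1-(bs)^{-2}+O(|s|^{-4})\}. \tag{A1}
$$
In each strip, $D$ therefore has finitely many zeros and $1/D$ decays at a Gaussian rate.

Second, suppose that $R$ is analytic and $O\{(1+|s|)^{-2}\}$ on $s_1\le\mathrm{Re}\,s\le s_2$. Fourier inversion and a shift of contour show that $R=\hat\psi$ inside the strip, where
$$
|\psi(x)|\le C\min(e^{-s_1x},e^{-s_2x}). \tag{A2}
$$

Lemma 1 and the compactness step of Lemma 2 follow the usual Mercerian strategy of passing to a limiting convolution equation (Drasin and Shea, 1976). The argument about zeros is in the manner of Pólya (1918).

**Lemma 1.** (i) For some $\delta\in(0,\theta/3)$, the only zero of $D$ in $|\mathrm{Re}\,s-\theta|\le2\delta$ is a simple zero at $\theta$.

(ii) If $f$ is measurable, $0\le f(x)\le Ce^{B|x|}$ for some $B>0$, and $f*k_0=0$, then $f*\phi$ is a multiple of $e^{-\theta x}$.

*Proof.* On the real line $D'<0$, so $\theta$ is a simple zero and the only real one. Let $x=b\theta$, $y>0$ and $g(t)=e^{t^2/2}$. Integration by parts gives
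$$
\frac{x\{\Phi(-x)-\Phi(-x-iy)\}}{\phi(x)}=ix\int_0^yg(t)e^{-ixt}\mathrm dt=1+\int_0^yg'(t)e^{-ixt}\mathrm dt-g(y)e^{-ixy}.
$$
The sum of the first two terms on the right has modulus strictly less than $g(y)$, so the expression is not zero. By conjugation, $\theta$ is the only zero of $D$ with real part $\theta$. Together with (A1), this proves (i).

For (ii), let $P$ be a polynomial whose zeros, with multiplicities, are those of $D$ in $|\mathrm{Re}\,s|\le B+1$. By (A2), $P/D=\hat\psi$ with $|\psi(x)|\le Ce^{-(B+1)|x|}$. Comparing transforms gives $\psi*k_0=P(-\mathrm d/\mathrm dx)\phi$, so $P(-\mathrm d/\mathrm dx)(f*\phi)=0$ by Fubini's theorem. Hence $f*\phi$ is a finite linear combination of terms $x^je^{-sx}$ with $D(s)=0$.

Suppose that it is not zero. Let $u$ be the largest value of $\mathrm{Re}\,s$ that occurs, and let $j$ be the largest power that accompanies this real part. As $x\to-\infty$, the nonnegative function $|x|^{-j}e^{ux}(f*\phi)(x)$ equals a nonzero trigonometric sum plus $o(1)$. By nonnegativity, its limiting mean is at least the modulus of each coefficient of the sum. The zero frequency is therefore present, so $D(u)=0$ and $u=\theta$. Letting $x\to+\infty$ shows in the same way that the smallest real part is $\theta$. Part (i) completes the proof. $\square$

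**Lemma 2.** There are positive constants $B,\epsilon_1,T_1$, depending only on $\rho$ and $\theta$, with the following properties.

(i) If $\Lambda(x)\ge\lambda/2$, then $G(x+1)\ge e^{-B}G(x)$.

(ii) If $T\ge T_1$ and $|\Lambda-\lambda|\le\epsilon\le\epsilon_1$ on $[z-2T,z+2T]$, then $|h(z)-\theta|\le C(\epsilon+e^{-\delta T/2})$.

*Proof.* Choose $c_1>0$ such that $\mathrm{pr}(Z_2>y\mid Z_1>y)\le\lambda/4$ for $y\ge c_1$. Conditioning on $V_0$ gives $\Lambda(x)\le\lambda/4+\bar F(x-c_1)/G(x)$. Since $G(x+1)\ge\Phi(-c_1-1)\bar F(x-c_1)$, part (i) follows.

For (ii), take $\epsilon_1\le\lambda/2$ and $T\ge2$. Translate so that $z=0$, and divide $\bar F$ and $G$ by $G(0)$. By (i) and monotonicity, $\bar F(x)\le2G(x)\le Ce^{B|x|}$ on $[-T,T]$. We claim that
$$
\int_{|v|\ge T}\bar F(v)(1+|x-v|)\phi(x-v)\,\mathrm dv\le Ce^{-T^2/9},\qquad|x|\le T/2. \tag{A3}
$$
For $v\ge T$, use $\bar F(v)\le2$. For $v\le-T$, put $y=-T-v\ge0$ and $u=x+T\ge T/2$. Then $(1+y+u)\phi(y+u)\le(1+u)e^{-u^2/2}\phi(y)$, so this part is at most $(1+u)e^{-u^2/2}G(-T)$. This proves (A3).

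Let $f=\bar F1_{(-T,T)}$. By (A3), on $[-T/2,T/2]$ the functions $f*\phi$, $f*\phi'$ and $f*k_0$ differ from $G$, $G'$ and $(\Lambda-\lambda)G$ by $O(e^{-T^2/9})$.

Consider any sequence of such factors with $\epsilon\to0$ and $T\to\infty$. By Helly's theorem, $f$ converges pointwise along a subsequence to some $f_\infty$. Dominated convergence gives $f_\infty*k_0=0$ and $(f_\infty*\phi)(0)=1$. By Lemma 1, $f_\infty*\phi=e^{-\theta x}$, so $h(0)\to\theta$ along the subsequence. It follows that there are $\epsilon_1,T_1$ such that $|h(x)-\theta|\le\delta$ whenever $|\Lambda-\lambda|\le\epsilon_1$ on $[x-T_1,x+T_1]$.

Under the hypothesis of (ii), this applies to every $x\in[-T,T]$, and so $G(x)\le e^{-\theta x+\delta|x|}$ there. Consequently $|(f*k_0)(x)|\le Ce^{-\theta x+\delta|x|}$ for all $x$, and
$$
|(f*k_0)(x)|\le\epsilon e^{-\theta x+\delta|x|}+Ce^{-T^2/9},\qquad|x|\le T/2.
$$
By Lemma 1(i) and (A2), $(\theta-s)/D(s)=\hat\psi(s)$ with $|\psi(x)|\le Ce^{-\theta x-2\delta|x|}$. Then $\psi*k_0=\theta\phi+\phi'$, and
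$$
\theta-h(0)=\int\psi(-x)(f*k_0)(x)\,\mathrm dx+O(e^{-T^2/9})=O(\epsilon+e^{-\delta T/2}).\qquad\square
$$

The next lemma is a local logarithmic convexity estimate, of the kind long used for ill-posed problems (John, 1960).

**Lemma 3.** Let $U$ be entire with $|U(x+iy)|\le Ae^{y^2/(2a^2)}$. Let $\omega>0$ and $\ell=a^2\omega^2/2$. If $|U|\le Ae^{-\ell}$ on the real interval $[x_0-\ell,x_0+\ell]$, then
$$
|U(x_0+iy)|\le Ae^{2-\ell+\omega|y|},\qquad|y|\le a^2\omega.
$$

*Proof.* The function $U(x_0+\zeta)e^{-\zeta^2/\ell}$ is bounded on $|\mathrm{Im}\,\zeta|\le a^2\omega$. Its modulus is at most $Ae^{-\ell}$ on the real axis and at most $Ae^{\ell+2}$ on the two boundary lines. Apply Hadamard's three-lines theorem to each half of the strip, and note that $e^{-\zeta^2/\ell}\ge1$ at $\zeta=iy$. $\square$

From now on, let
$$
L=\log(1/\epsilon),\qquad T=(2+1/\delta)L,\qquad K_0=12B(2+1/\delta).
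$$
Take $(F,q)\in\mathcal A_K(\epsilon)$ with $K\ge K_0$ and $\epsilon$ small. Translate $V_0$ so that $z_q=0$, and divide $\bar F$ and $G$ by $q$. Note that $T\ge2L$ and $e^{-\theta T/2}\le e^{-\delta T}\le\epsilon$.

Condition (5) holds on the interval where $|\log G|\le KL$. By Lemma 2(i), $|\log G(x)|\le B(|x|+1)$ on this interval, so it contains $[-11T,11T]$. Lemma 2(ii), with $2T$ in place of $T$, now gives
$$
|\Lambda(x)-\lambda|\le\epsilon,\quad h(x)=\theta+O(\epsilon),\quad e^{\theta x}G(x)=1+O(\epsilon|x|),\qquad|x|\le7T. \tag{A4}
$$

Let $\mu$ be the law of $V_0$ divided by $q$. With $c_0=\theta e^{-\theta^2/2}$, define
$$
\mu_0(\mathrm dv)=c_0e^{-\theta v}\mathrm dv,\qquad\tilde\nu(\mathrm dv)=c_0^{-1}e^{\theta v}\mu(\mathrm dv).
$$
Completing the square shows that
$$
(\mu*\phi_\sigma)(x)/(\mu_0*\phi_\sigma)(x)=(\tilde\nu*\phi_\sigma)(x-\theta\sigma^2). \tag{A5}
$$
Let $\nu$ be the restriction of $\tilde\nu$ to $[-6T,6T]$. Since $\mu[v,\infty)\le2G(v)$, (A4) gives $\sup_x\nu[x,x+1]\le C$. The discarded part satisfies
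$$
\int_{|v|>6T}\phi(x-v)\,\tilde\nu(\mathrm dv)=O(\epsilon),\qquad|x|\le5T+\theta. \tag{A6}
$$
Indeed, $e^{\theta v}\phi(x-v)$ decreases for $v>6T$, so this range contributes at most $C\phi(T-\theta)$. For $v<-6T$, the inequality $\phi(y+1)\le\Phi(-y)$, $y\ge0$, gives $\phi(x-v)\le e^{-(T-\theta-1)^2/2}\Phi(v+6T)$. The integral of $\Phi(v+6T)$ against $\tilde\nu$ over that range is at most $Ce^{-6\theta T}G(-6T)\le C$.

**Lemma 4.** Let $M_\sigma=\nu*\phi_\sigma$ for $0<\sigma\le1$, and define $\omega>0$ by $e^{-a^2\omega^2/2}=\epsilon L$. For $|x|\le2T$:

(i) $M_\sigma(x)=1+O\{\epsilon(1+|x|)\}$ if $\sigma>a$;

(ii) $|M_a(x+iy)-1|\le C\epsilon Le^{\omega|y|}$ if $|y|\le a^2\omega$;

(iii) $M_\sigma(x)=1+O\{(\epsilon L)^{\sigma^2/a^2}\}$ if $\sigma\le a$.

*Proof.* For $\sigma=1$, the left side of (A5) is $h(x)G(x)e^{\theta x}/\theta$. By (A4) and (A6),
$$
M_1(x)=1+O\{\epsilon(1+|x|)\},\qquad|x|\le5T. \tag{A7}
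$$
Put $\kappa(y)=c_0e^{\theta y}\int_y^\infty k_0(t)\,\mathrm dt$ and $H=\nu*\kappa$. With $s=\theta+w$ and $\mathrm{Re}\,s>0$,
$$
(\tilde\nu*\kappa)(x)=e^{\theta x}G(x)\{\Lambda(x)-\lambda\},\qquad\hat\kappa(w)=c_0e^{s^2/2}D(s)/s. \tag{A8}
$$
We have $|\kappa(y)|\le Ce^{\theta y}$ for all $y$, and $|\kappa(y)|\le C\phi(y-\theta)$ for $y\ge0$. For $|x|\le5T$, the range $v>6T$ thus contributes $O(e^{-\theta T})$ to $\tilde\nu*\kappa$, and the range $v<-6T$ contributes $O(\epsilon)$ by (A6). Hence $H=O(\epsilon)$ on $[-5T,5T]$.

The function $y\mapsto\int_y^\infty k_0$ is the convolution of $\phi_a$ with $\mathrm{pr}(-b|Y_2|>y)-\lambda\,\mathrm{pr}(bY_2>y)$. Since $e^{\theta y}\phi_a(y)$ is a multiple of a translate of $\phi_a$, we get $\kappa=\phi_a*\kappa_1$ with $|\kappa_1(y)|\le Ce^{-\theta|y|}$. Therefore $H$, like $M_a-1$, is entire and bounded by $Ce^{y^2/(2a^2)}$ at $x+iy$. Lemma 3 with $\ell=L$, followed by Cauchy's estimates on discs of radius $L^{-1/2}$, gives
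$$
|H|+|H'|+|H''|=O(\epsilon L)\quad\text{on }[-4T,4T]. \tag{A9}
$$
By Lemma 1(i), the function
$$
R_\sigma(w)=(e^{\sigma^2w^2/2}-e^{w^2/2})/\hat\kappa(w)
$$
is analytic on $|\mathrm{Re}\,w|\le2\delta$, because its numerator vanishes at $0$. Also, if $|\psi(x)|\le Ce^{-2\delta|x|}$, then $\psi*H=O(\epsilon+e^{-2\delta T})=O(\epsilon)$ on $[-4T,4T]$.

*Case 1:* $\sigma>a$. By (A1), $R_\sigma$ has Gaussian decay in the strip. By (A2), $M_\sigma-M_1=\psi*H$ for such a $\psi$, and (i) follows from (A7).

*Case 2:* $\sigma=a$. By (A1),
$$
e^{a^2\theta w}R_a(w)=c\,\frac{s(1-e^{b^2w^2/2})}{e^{b^2s^2/2}D(s)}=P(w)+O\{(1+|w|)^{-2}\},
$$
where $P$ is a quadratic polynomial. Applying (A2) to the remainder gives
$$
(M_a-M_1)(x)=\{P(-\mathrm d/\mathrm dx)H+\psi*H\}(x+a^2\theta).
$$
By (A7) and (A9), $M_a-1=O(\epsilon L)$ on $[-3T,3T]$. Lemma 3 gives (ii), and taking $y=0$ gives (iii) for $\sigma=a$.

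*Case 3:* $\sigma<a$. With $\tau^2=a^2-\sigma^2$, the Gaussian integral $\phi_\sigma(x)=\int\phi_a(x+iy)\phi_\tau(y)\,\mathrm dy$ gives
$$
M_\sigma(x)-1=\int\{M_a(x+iy)-1\}\phi_\tau(y)\,\mathrm dy.
$$
By (ii), the range $|y|\le a^2\omega$ contributes at most $C\epsilon Le^{\tau^2\omega^2/2}=C(\epsilon L)^{\sigma^2/a^2}$. The rest is at most
$$
C\int_{a^2\omega}^\infty\exp\{-\sigma^2y^2/(2a^2\tau^2)\}\,\mathrm dy\le C(\epsilon L)^{\sigma^2/\tau^2},
$$
which is of smaller order because $\tau<a$. $\square$

### Proof of Proposition 1

*Upper bound.* We use the extremal functions with which Graham and Vaaler (1981) obtained a sharp form of the Wiener–Ikehara theorem; see also Carneiro and Littmann (2013, Theorem 2). For $\beta>0$, the function $e^{-\beta v}1(v>0)$ has a majorant and a minorant on $\mathbb R$ that are entire of exponential type at most $2\pi$. Their $L^1$ distances from it are $(1-e^{-\beta})^{-1}-\beta^{-1}$ and $\beta^{-1}-(e^\beta-1)^{-1}$, both of which tend to $1/2$ as $\beta\to0$.

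Let $\Omega=\omega-\omega^{1/2}$ and $g_t(v)=\theta e^{-\theta(v-t)}1(v>t)$. Rescaling with $\beta=2\pi\theta/\Omega$ gives integrable functions $S^-\le g_t\le S^+$ such that
$$
\|S^\pm-g_t\|_1=\{1+o(1)\}\pi\theta/\omega.
$$
By the Paley–Wiener theorem, their Fourier transforms vanish outside $[-\Omega,\Omega]$.

For $|x|\le2T$ and $|\xi|\le\Omega$, Lemma 4(ii) gives
$$
\left|\int e^{i\xi v}\phi_a(v-x)\{\nu(\mathrm dv)-\mathrm dv\}\right|=e^{-a^2\xi^2/2}|M_a(x+ia^2\xi)-1|\le Ce^{-a^2(\omega-|\xi|)^2/2}\le Ce^{-a^2\omega/2}.
$$
Put $\chi(v)=\int_{-2T}^{2T}\phi_a(v-x)\,\mathrm dx$. Fourier inversion of $S^\pm$, integration over $x$ and $T=O(\omega^2)$ yield
$$
\int S^\pm(v)\chi(v)\{\nu(\mathrm dv)-\mathrm dv\}=O(T\omega e^{-a^2\omega/2})=o(1/\omega).
$$
Since $\nu\ge0$ and $0\le\chi\le1$, it follows that
$$
\left|\int g_t(v)\chi(v)\{\nu(\mathrm dv)-\mathrm dv\}\right|\le\{1+o(1)\}\pi\theta/\omega.
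$$

Let $0\le t\le T$. We have $1-\chi=O(\epsilon)$ on $[0,3T/2]$. The integral of $g_t$ over $(3T/2,\infty)$, against either $\tilde\nu$ or Lebesgue measure, is $O(e^{-\theta T/2})=O(\epsilon)$. We may therefore replace $\chi$ by $1$ and $\nu$ by $\tilde\nu$, which gives
$$
\left|e^{\theta^2/2+\theta t}\mu(t,\infty)-1\right|\le\{1+o(1)\}\pi\theta/\omega,
$$
uniformly in $t\in[0,T]$ and $(F,q)$. In particular, $\mu(0,\infty)>0$, and
$$
|\mu(t,\infty)/\mu(0,\infty)-e^{-\theta t}|\le\{1+o(1)\}2\pi\theta/\omega.
$$
For $t>T$, both terms on the left are $O(\epsilon)$. Finally, $\omega\sim(2L)^{1/2}/a$, so $2\pi\theta/\omega\sim\pi\theta\{(1+\rho)/L\}^{1/2}$.

*Lower bound.* Take the factor of Example 1 with $\Delta=2\pi/\omega_0$, and choose $q$ so that $z_q=j_0\Delta$. After translation, $\tilde\nu$ gives equal masses to the points $j\Delta$, $j\ge-j_0$. Let $\kappa_0(y)=c_0e^{\theta y}\Phi(-y)$. Then $\tilde\nu*\kappa_0=e^{\theta x}G(x)$, $\hat\kappa_0(0)=1$ and $|\hat\kappa_0(i\xi)|\le e^{-\xi^2/2}$. By (A8) and Poisson summation, as $j_0\to\infty$,
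$$
\Lambda(x)-\lambda\to\frac{\sum_{l\ne0}\hat\kappa(il\omega_0)e^{-il\omega_0x}}{1+\sum_{l\ne0}\hat\kappa_0(il\omega_0)e^{-il\omega_0x}},
$$
uniformly for $0\le x\le\Delta$. By (A1), $|\hat\kappa(i\xi)|\sim c\xi^{-2}e^{-a^2\xi^2/2}$. For large $\omega_0$, the largest modulus of this limit is thus of exact order $\omega_0^{-2}e^{-a^2\omega_0^2/2}$, which proves (6).

Choose $\omega_0$ so that $\omega_0^{-2}e^{-a^2\omega_0^2/2}=c\epsilon$, with $c$ a sufficiently small constant. Then $(F,q)\in\mathcal A_K(\epsilon)$ for all large $j_0$, and
$$
\omega_0\sim(2L)^{1/2}/a,\qquad e^{-a^2\omega_0^2/2}\asymp\epsilon L. \tag{A10}
$$
For $t<\Delta$ we have $\mathrm{pr}(V_0>z_q+t\mid V_0>z_q)=1$. The supremum in the proposition is therefore at least $1-e^{-\theta\Delta}\sim\pi\theta\{(1+\rho)/L\}^{1/2}$. $\square$

### Proof of Proposition 2

Let $\sigma^2=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}\le1$ and $m(\mathbf w)=\sigma^2\mathbf 1^\top\Sigma^{-1}\mathbf w$, and let $\phi_\Sigma$ be the density of $\mathbf Z$. Given $W_1>0$, the vector $\mathbf W$ has density
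$$
f(\mathbf w)=\int\phi_\Sigma(\mathbf w-v\mathbf 1)\,\mu(\mathrm dv),\qquad w_1>0.
$$
Define $f_0$ in the same way from $\mu_0$. Substitute $w_1=v+Z_1$, and note that the weight $e^{\theta Z_1-\theta^2/2}$ shifts the mean of $Z_j$ to $\theta\Sigma_{1j}$. This shows that $f_0$ is the density of $\mathbf X/\theta$ when $\mathbf X\sim Q_{\mathrm{HR}}$.

As a function of $v$, $\phi_\Sigma(\mathbf w-v\mathbf 1)$ is proportional to $\phi_\sigma\{m(\mathbf w)-v\}$. Hence, by (A5),
$$
f(\mathbf w)/f_0(\mathbf w)=(\tilde\nu*\phi_\sigma)\{m(\mathbf w)-\theta\sigma^2\}. \tag{A11}
$$
Let $\mathcal B=\{\mathbf w:0<w_1\le T,\ \max_j|w_j-w_1|\le T^{2/3}\}$ and $I=\int_{\mathcal B}|f-f_0|$. Under $f_0$, the coordinate $w_1$ is exponential with rate $\theta$ and the differences are Gaussian, so $\int_{\mathcal B}f_0=1-O(\epsilon)$.

We next account for the marginal transformation $\Gamma(\mathbf w)=\{-\log G(w_j)\}_{j=1}^n$, which is one-to-one and carries $f$ to $Q_q$. The pullback of $Q_{\mathrm{HR}}$ under $\Gamma$ has density
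$$
f_1(\mathbf w)=f_0\{\Gamma(\mathbf w)/\theta\}\prod_{j=1}^n\{h(w_j)/\theta\}.
$$
On $\mathcal B$, (A4) gives $\Gamma(\mathbf w)/\theta=\mathbf w+O(\epsilon\|\mathbf w\|)$, and the first coordinate remains positive. Since $\log f_0$ is a quadratic polynomial on $\{w_1>0\}$, we get $f_1/f_0=1+O\{\epsilon(1+\|\mathbf w\|^2)\}$ on $\mathcal B$. Thus $\int_{\mathcal B}|f_1-f_0|=O(\epsilon)$ and $Q_{\mathrm{HR}}\{\Gamma(\mathcal B)\}=1-O(\epsilon)$. It follows that
$$
I/2-C\epsilon\le d_{\mathrm{TV}}(Q_q,Q_{\mathrm{HR}})\le I+C\epsilon. \tag{A12}
$$

*Upper bound.* Since $m(\mathbf 1)=1$, we have $|m(\mathbf w)-\theta\sigma^2|\le2T$ on $\mathcal B$ for small $\epsilon$. By (A6) and $\phi_\sigma\le\phi/\sigma$, replacing $\tilde\nu$ by $\nu$ in (A11) costs $O(\epsilon)$. Lemma 4 then gives $I=O\{(\epsilon L)^\gamma\}$ if $\gamma\le1$. If $\gamma>1$, it gives $I=O(\epsilon)$, because $f_0$ has a finite first moment.

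*Lower bound for $\gamma\le1$.* Use the geometric factor satisfying (A10), with $j_0$ sufficiently large. By Poisson summation, the normalization $G(0)=1$ makes each mass of $\tilde\nu$ equal to $\Delta\{1+O(e^{-\omega_0^2/2})\}$. Since $\sigma\le a<1$, a second Poisson summation gives
$$
(\tilde\nu*\phi_\sigma)(x)=1+e^{-\sigma^2\omega_0^2/2}\{2\cos(\omega_0x)+o(1)\},
$$
uniformly for $|x|\le2T$. Under $f_0$, the variable $m(\mathbf w)$ has a fixed density. The inequality $|\cos|\ge\cos^2$ and the Riemann–Lebesgue lemma therefore give
$$
I\ge\{1-o(1)\}e^{-\sigma^2\omega_0^2/2}\ge c(\epsilon L)^\gamma.
$$
As $\epsilon=o\{(\epsilon L)^\gamma\}$, the bound follows from (A12).

*Lower bound for $\gamma>1$.* Let $V_0$ be exponential with rate $\theta+\epsilon$. Its coefficient $\lambda_U=2\Phi\{-b(\theta+\epsilon)\}$ differs from $\lambda$ by at most $2\phi(0)\epsilon<\epsilon$, so (5) holds for all small $q$. Put $\tilde b=\{(1-\Sigma_{12})/2\}^{1/2}$. As $q\to0$, $Q_q(X_2>0)\to2\Phi\{-\tilde b(\theta+\epsilon)\}$, whereas $Q_{\mathrm{HR}}(X_2>0)=2\Phi(-\tilde b\theta)$. The difference is at least $c\epsilon$. $\square$

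### Proof of Remark 2

The function $D$ has a nonreal zero $s_0$. Otherwise, Hadamard's factorization would give $D(s)=(s-\theta)e^{P(s)}$ with $P$ a polynomial, which is incompatible with $D(s)\to-\lambda$ as $s\to+\infty$.

For this proof, redefine $T=\max\{L^{2/3},2K(\epsilon)L/\theta\}$, so that $T=o(L)$. Put
$$
\beta=\exp\{-(2|s_0-\theta|+1)T\},\qquad f(x)=e^{-\theta x}+\beta\,\mathrm{Re}(e^{-s_0x}).
$$
On $[-2T,2T]$, the second term and its derivative are $O(e^{-T-\theta x})$, so $f$ is positive and decreasing there. Let $\bar F=f/f(-2T)$ on $[-2T,2T)$, with $\bar F=1$ to the left and $\bar F=0$ to the right.

For $|x|\le T$, replacing $f(-2T)\bar F$ by $f$ changes its convolution with any kernel bounded by $2\phi$ by $O(e^{-T^2/3})$. Moreover, $f*k_0=0$ and $f*\phi\sim e^{\theta^2/2-\theta x}$ uniformly there. Hence $|\Lambda-\lambda|\le e^{-T^2/4}\le\epsilon$ on $[-T,T]$. Since $\theta T-K(\epsilon)L\to\infty$, we have $(F,q)\in\mathcal A_{K(\epsilon)}(\epsilon)$ whenever $z_q\in[0,1]$.

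Let $\tilde b=\{(1-\tilde\rho)/2\}^{1/2}$ and $A=2\Phi(-\tilde bs_0)-2\Phi(-\tilde b\theta)$. As a function of $\tilde b$, $A$ is entire and nonconstant, so it vanishes for only finitely many $\tilde\rho$. The same calculation gives, uniformly for $z_q\in[0,1]$,
$$
\lambda_U^q(\tilde\rho)-2\Phi(-\tilde b\theta)=\beta\left[\mathrm{Re}\left\{Ae^{(s_0^2-\theta^2)/2-(s_0-\theta)z_q}\right\}+o(1)\right].
$$
If $A\ne0$, this has modulus at least $c\beta=\epsilon^{o(1)}$ for some $z_q\in[0,1]$. The modulus of the left side is a lower bound for $d_{\mathrm{TV}}(Q_q,Q_{\mathrm{HR}})$. $\square$

### Proof of Proposition 3

Put $Y=\Phi(V_0-z_q)$. Conditioning on $V_0$ gives $\mathrm E(Y)=q$ and
$$
\lambda_U^q(\rho)=\mathrm E\{Yr_\rho(Y)\}/\mathrm E(Y). \tag{A13}
$$
The upper bound follows from $r_{\tilde\rho}\le r_\rho$, which is the inequality of Slepian (1962).

Let $y=\Phi^{-1}(u)$ and $t_\rho=\{(1-\rho)/(1+\rho)\}^{1/2}$. Then $d_\rho'(u)=2\Phi(t_\rho y)$ and
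$$
u^2r_\rho'(u)=ud_\rho'(u)-d_\rho(u)=\int_0^uv\,d_\rho''(v)\,\mathrm dv>0.
$$
The ratio $d_{\tilde\rho}''/d_\rho''$ is proportional to $\exp\{-(t_{\tilde\rho}^2-t_\rho^2)y^2/2\}$, so it increases on $(0,1/2]$. The ratio $r_{\tilde\rho}'/r_\rho'$ is its running weighted average and also increases there. Hence the curve $u\mapsto\{r_\rho(u),r_{\tilde\rho}(u)\}$ is the graph of a convex function for $u\le1/2$.

At $u=1/2$ we have $d_\rho'=1$ and $r_\rho=1-\pi^{-1}\arccos\rho$. The slope of the curve there is $(1-r_{\tilde\rho})/(1-r_\rho)=\arccos\tilde\rho/\arccos\rho$. Its tangent at this point is thus the linear part of $\Psi$. It follows that $\Psi$ is convex and that
$$
\frac{1-r_{\tilde\rho}(u)}{1-r_\rho(u)}\le\frac{\arccos\tilde\rho}{\arccos\rho},\qquad u\le1/2.
$$
By reflection symmetry, $u-d_\rho(u)$ is unchanged when $u$ is replaced by $1-u$. The same is true of the ratio on the left, so the inequality holds for all $u\in(0,1)$. Therefore $r_{\tilde\rho}\ge\Psi(r_\rho)$, and Jensen's inequality applied to (A13) gives the lower bound.

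Finally, the closed convex hull of the curve contains $(0,0)$, $(1,1)$ and the graph of $\Psi$, and hence the whole region. It remains to approximate a convex combination of the points of the curve at $u_1,\ldots,u_J$, with weights $w_1,\ldots,w_J$. For a small $p<q_0$, let $Y=u_j$ with probability $pw_j/u_j$, and let $Y=u_0$ otherwise. Take $V_0=\Phi^{-1}(Y)$ and $q=\mathrm E(Y)$, so that $z_q=0$. As $u_0\to0$, we have $q\to p$, and by (A13) the pair of coefficients converges to the required combination. $\square$
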